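\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\qq}{\mathrm{q}}
\newcommand{\px}[1]{\mathrm{P}_{#1}}
\newcommand{\jx}[1]{\mathrm{J}_{#1}}
\newcommand{\env}[1]{\operatorname{env}(#1)}
\newcommand{\Gx}{\Gamma_0(X)}
\newcommand{\Fm}{\mathcal{F}(X)}
\newcommand{\Pm}{\mathcal{P}(X)}
\newcommand{\Ex}{\mathrm{M}_0(X)}
\newcommand{\preceqz}{\preceq_{\mathsf{Z}}}
\newcommand{\preceql}{\preceq_{\mathsf{L}}}
\newcommand{\preceqm}{\preceq_{\mathsf{M}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

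\begin{document}

\title{A short proof that the resolvent order unifies\\
the orders of Zarantonello, Loewner, and Moreau}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bartz, Bauschke, and Wang characterized the resolvent order on proximal
mappings, proved that it is transitive there, and recovered from it the orders
of Zarantonello, Loewner, and Moreau. We give short direct proofs of these
results in an arbitrary real Hilbert space. The characterization follows by
maximizing one concave function. The Baillon--Haddad theorem, the formula for
the conjugate of a difference, and Zarantonello's theory of conical projectors
are not needed. We also extend the comparison with Zarantonello's order from
cones to closed convex sets.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05, 47H09; Secondary 06A06, 52A41.

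\noindent{\bfseries Keywords:}
convex cone, deconvolution, Loewner order, Moreau envelope, Moreau's order,
proximal mapping, resolvent order, Zarantonello's order.
}

\section{Introduction}

Our setting throughout is
\begin{equation}
\text{a real Hilbert space $X$ with inner product $\scal{\cdot}{\cdot}$
and norm $\|\cdot\|$.}
\end{equation}
Put $\qq:=\tfrac12\|\cdot\|^2$, and write $\Gx$ for the proper, lower
semicontinuous, convex functions on $X$. Each $f\in\Gx$ has a conjugate
$f^*\in\Gx$, an \emph{envelope}, and a \emph{proximal mapping}, the last two
being given by
\begin{equation}
\label{e:env}
\env{f}(x):=\inf_{p\in X}\big(f(p)+\qq(x-p)\big)
\quad\text{and}\quad
\px{f}:=(\Id+\partial f)^{-1}.
\end{equation}
The envelopes form the set $\Ex$, and the proximal mappings form the set $\Pm$.
The latter contains the projector $\px{C}$ onto any nonempty closed convex set
$C$. A mapping $T\colon X\to X$ is \emph{monotone} if
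$\scal{x-y}{Tx-Ty}\geq 0$ for all $x,y\in X$. It is \emph{firmly
nonexpansive}, written $T\in\Fm$, if it satisfies the stronger condition
\begin{equation}
\label{e:fne}
(\forall x,y\in X)\quad \scal{x-y}{Tx-Ty}\geq\|Tx-Ty\|^2.
\end{equation}

Bartz, Bauschke, and Wang \cite{BBW} defined the \emph{resolvent order} on
$\Fm$ by
\begin{equation}
T_1\preceq T_2 \;:\Leftrightarrow\; T_2-T_1\in\Fm.
\end{equation}
Their central theorem \cite[Theorem~3.5]{BBW} says that, for $f,g\in\Gx$,
\begin{equation}
\label{e:main}
\begin{aligned}
\px{f}\preceq\px{g}
&\;\Leftrightarrow\;\px{g}-\px{f}\in\Pm\\
&\;\Leftrightarrow\;\env{g^*}-\env{f^*}\in\Ex
\;\Leftrightarrow\;\env{f}-\env{g}\in\Ex.
\end{aligned}
\end{equation}
They go on to show that $\preceq$ is transitive on $\Pm$, that it unifies the
orders of Zarantonello, Loewner, and Moreau, and that it induces partial orders
on quotients of $\Pm$ and $\Gx$.

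\emph{Our aim is to derive \eqref{e:main}, together with all of these
conclusions, directly from the basic properties of proximal mappings and
projectors.}

In \cite{BBW}, one first shows that $\px{g}-\px{f}$ is nonexpansive and then
applies the enhanced Baillon--Haddad theorem of Bauschke and Combettes
\cite[Theorem~2.1]{BC2010}. The proof of that theorem passes to the conjugate,
establishes strong convexity, and returns by biconjugation and the formula for
the conjugate of a sum. (Elementary proofs of the classical Baillon--Haddad
theorem, such as \cite{WW}, give firm nonexpansiveness, whereas \eqref{e:main}
calls for a proximal mapping.) We replace this chain by one first-order
optimality check, applied to a formula of Hiriart-Urruty and Plazanet
\cite{HUP}. For cones, \cite{BBW} computes the conjugate of a difference of
squared distance functions and then quotes a theorem of Zarantonello. We
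replace the computation by the single line \eqref{e:oneline}, and we prove the
theorem instead of quoting it.

Section~\ref{s:aux} lists the background that we use.
Section~\ref{s:main} contains the proof of \eqref{e:main}, the link to Moreau's
order, and transitivity. The orders of Zarantonello and Loewner are treated in
Sections~\ref{s:Z} and~\ref{s:L}, and the quotients in Section~\ref{s:po}.
Section~\ref{s:beyond} is a supplement on which nothing else depends.

\section{Auxiliary results}
\label{s:aux}

The following textbook facts also serve as background in \cite{BBW}.

\begin{fact}
\label{f:prox}
Any $f,g\in\Gx$ have these properties:
\begin{enumerate}
\item\label{f:min}
The infimum in \eqref{e:env} is attained at $p=\px{f}x$, and $\px{f}\in\Fm$.
\item\label{f:grad}
$\env{f}$ is convex and Fr\'echet differentiable, with
$\nabla\env{f}=\Id-\px{f}=\px{f^*}$.
\item\label{f:dec}
$\env{f}+\env{f^*}=\qq$.
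\item\label{f:det}
$\px{f}=\px{g}$ if and only if $g=f+\gamma$ for some $\gamma\in\RR$.
\end{enumerate}
\end{fact}
\begin{proof}
These are due to Moreau \cite{Moreau}; see also \cite{BC2011}.
\end{proof}

Item \ref{f:det} is used only to describe the equivalence classes in
Section~\ref{s:po}.

\begin{fact}
\label{f:conv}
A differentiable function $X\to\RR$ is convex exactly when its gradient is
monotone.
\end{fact}
\begin{proof}
See \cite[Chapter~17]{BC2011}.
\end{proof}

\begin{fact}
\label{f:cone}
If $K\subseteq X$ is a nonempty closed convex cone, with polar cone
$K^\ominus:=\{u\in X\mid \sup\scal{K}{u}\leq0\}$, and if $x,p\in X$, then
\begin{equation}
p=\px{K}x
\quad\Leftrightarrow\quad
p\in K,\;\; x-p\in K^\ominus,\;\;\text{and}\;\;\scal{p}{x-p}=0.
\end{equation}
\end{fact}
\begin{proof}
See \cite[Chapter~6]{BC2011}.
\end{proof}

\section{The resolvent order and Moreau's order}
\label{s:main}

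Moreau \cite{Moreau} compares functions in $\Gx$ by declaring $g\preceqm f$
when $f=g+h$ for some $h\in\Gx$.

\begin{theorem}
{\rm\textbf{(characterization of the resolvent order)}}
\label{t:main}
For $f,g\in\Gx$, these six statements are equivalent:
\begin{enumerate}
\item\label{m:order} $\px{f}\preceq\px{g}$.
\item\label{m:mono} $\px{g}-\px{f}$ is monotone.
\item\label{m:moreau} $\env{g}\preceqm\env{f}$.
\item\label{m:env} $\env{f}-\env{g}\in\Ex$.
\item\label{m:dual} $\env{g^*}-\env{f^*}\in\Ex$.
\item\label{m:prox} $\px{g}-\px{f}\in\Pm$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\varphi:=\env{f}-\env{g}$. Fact~\ref{f:prox} gives
$\nabla\varphi=\px{g}-\px{f}$ and $\varphi=\env{g^*}-\env{f^*}$. Thus
\ref{m:env} and \ref{m:dual} are the same statement. Since $\varphi$ is
real-valued and continuous, \ref{m:moreau} says that $\varphi$ is convex.

``\ref{m:order}$\Rightarrow$\ref{m:mono}$\Rightarrow$\ref{m:moreau}'':
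Use \eqref{e:fne} and Fact~\ref{f:conv}.

``\ref{m:moreau}$\Rightarrow$\ref{m:env}'':
Define
\begin{equation}
\label{e:h}
h(p):=\sup_{v\in X}\big(\varphi(p+v)-\qq(v)\big).
\end{equation}
The expression being maximized is continuous and \emph{convex in $p$}, so $h$
is convex and lower semicontinuous. The same expression is \emph{concave in
$v$}, because Fact~\ref{f:prox}\ref{f:dec} yields
\begin{equation}
\varphi(p+v)-\qq(v)=\qq(p)+\scal{p}{v}-\env{f^*}(p+v)-\env{g}(p+v).
\end{equation}
Now fix $x\in X$. Choosing $v=x-p$ in \eqref{e:h} shows that
\begin{equation}
\label{e:ineq}
(\forall p\in X)\quad h(p)+\qq(x-p)\geq\varphi(x).
\end{equation}
When $p=x-\nabla\varphi(x)$, the gradient with respect to $v$, namely
$\nabla\varphi(p+v)-v$, vanishes at this choice of $v$. By concavity the choice
is optimal, and \eqref{e:ineq} is an equality. Hence $h$ is proper and
$\varphi=\env{h}$.

``\ref{m:env}$\Rightarrow$\ref{m:prox}'':
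If $\varphi=\env{h}$ with $h\in\Gx$, then
$\px{g}-\px{f}=\nabla\env{h}=\px{h^*}$.

``\ref{m:prox}$\Rightarrow$\ref{m:order}'':
We have $\Pm\subseteq\Fm$.
\end{proof}

\begin{remark}
Behind ``\ref{m:moreau}$\Rightarrow$\ref{m:env}'' lies Moreau's result
\cite[Proposition~9.b]{Moreau} that two functions in $\Gx$ with sum $\qq$ are
envelopes. The idea of representing them through the \emph{deconvolution}
\eqref{e:h} belongs to Hiriart-Urruty and Plazanet \cite{HUP}. The saving here
has two sources. The function $\qq-\varphi=\env{f^*}+\env{g}$ is visibly
convex, so no Lipschitz estimate is required. And \eqref{e:h} has to be
evaluated only at the points $x-\nabla\varphi(x)$, where a maximizer is
explicit, so no conjugate has to be computed.
\end{remark}

The next two statements are \cite[Theorem~3.6 and Corollary~3.7]{BBW} and
\cite[Theorem~4.2]{BBW}.

\begin{corollary}
{\rm\textbf{(transitivity)}}
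\label{c:trans}
On $\Pm$, the relation $\preceq$ is reflexive and transitive, and $\Id$ is a
greatest element.
\end{corollary}
\begin{proof}
Use Theorem~\ref{t:main}\ref{m:mono}: the zero mapping, sums of monotone
mappings, and $\Id-\px{f}=\px{f^*}$ are all monotone.
\end{proof}

\begin{corollary}
{\rm\textbf{(partial sums)}}
If $P_1,\ldots,P_n\in\Pm$ add up to $\Id$, then
$S_m:=P_1+\cdots+P_m\in\Pm$ whenever $1\leq m\leq n$.
\end{corollary}
\begin{proof}
Descend from $S_n=\Id\in\Pm$. If $S_{m+1}\in\Pm$, then the monotone mapping
$S_m=S_{m+1}-P_{m+1}$ lies in $\Pm$ by Theorem~\ref{t:main}.
\end{proof}

\section{Agreement with Zarantonello's order}
\label{s:Z}

Zarantonello \cite{Zara} orders projectors onto closed convex cones by
declaring $\px{C}\preceqz\px{D}$ when $\px{C}\px{D}=\px{C}$. In the next
theorem, \ref{z:order}$\Leftrightarrow$\ref{z:comp} is \cite[Lemma~5.3]{BBW}.
The equivalence \ref{z:comp}$\Leftrightarrow$\ref{z:diff} is the result of
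Zarantonello that is quoted in its proof. (General linear combinations of
projectors are studied in \cite{BBuiW}.) A single cycle of implications gives
both, without even using Theorem~\ref{t:main}.

\begin{theorem}
{\rm\textbf{(projectors onto cones)}}
\label{t:Z}
For nonempty closed convex cones $C,D\subseteq X$, these statements are
equivalent:
\begin{enumerate}
\item\label{z:order} $\px{C}\preceq\px{D}$.
\item\label{z:comp} $\px{C}\preceqz\px{D}$.
\item\label{z:diff} $\px{D}-\px{C}=\px{D\cap C^\ominus}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $x\in X$, and put $d:=\px{D}x$ and $T:=\px{D}-\px{C}$.

``\ref{z:order}$\Rightarrow$\ref{z:comp}'':
Because $\px{D}d=\px{D}x$ and $T$ is monotone,
\begin{equation}
\label{e:oneline}
\|\px{C}x-\px{C}d\|^2\leq\scal{x-d}{\px{C}x-\px{C}d}
=-\scal{x-d}{Tx-Td}\leq0.
\end{equation}

``\ref{z:comp}$\Rightarrow$\ref{z:diff}'':
We use Fact~\ref{f:cone} throughout. Any $y\in X$ has the same projection onto
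$C$ as $\px{D}y$, so
$\scal{\px{C}y}{y}=\|\px{C}y\|^2=\scal{\px{C}y}{\px{D}y}$. Thus
\begin{equation}
\label{e:perp}
(\forall y\in X)\quad \scal{\px{C}y}{y-\px{D}y}=0.
\end{equation}
Put $c:=\px{C}x=\px{C}d$ and $u:=Tx=d-c$. Then $u\in C^\ominus$ and
$\scal{u}{c}=0$.

To see that $u\in D$, take $t>0$ and put $y:=u+tc$ and
$n:=y-\px{D}y\in D^\ominus$. We have $\px{C}y=tc$, so \eqref{e:perp} gives
$\scal{n}{c}=0$. As $y-d$ is a multiple of $c$,
\begin{equation}
\|n\|^2=\scal{n}{y}=\scal{n}{d}\leq0.
\end{equation}
Hence $u+tc\in D$, and letting $t\downarrow0$ gives $u\in D$.

Finally, $x-u=(x-d)+c\in D^\ominus+C\subseteq(D\cap C^\ominus)^\ominus$, and
\begin{equation}
\scal{u}{x-u}=\scal{d}{x-d}-\scal{c}{x-d}+\scal{u}{c}=0,
\end{equation}
where the middle term vanishes by \eqref{e:perp}. Therefore
$u=\px{D\cap C^\ominus}x$.

``\ref{z:diff}$\Rightarrow$\ref{z:order}'':
Projectors belong to $\Fm$.
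\end{proof}

\section{Agreement with the Loewner order}
\label{s:L}

Here $A$ and $B$ are bounded, linear, self-adjoint, monotone operators on $X$.
For $X=\RR^n$, these are the symmetric positive semidefinite matrices. In the
Loewner order \cite{Lowner}, $B\preceql A$ means that $A-B$ is monotone. The
\emph{resolvent} $\jx{A}:=(\Id+A)^{-1}$ is the proximal mapping of
$\qq_A\colon x\mapsto\tfrac12\scal{x}{Ax}$.

The following result is obtained in \cite[Section~6]{BBW} from the linear
Baillon--Haddad theorem and the fact that inversion reverses $\preceql$. We
include the classical variational argument for the latter.

\begin{theorem}
{\rm\textbf{(linear resolvents)}}
$B\preceql A\;\Leftrightarrow\;\jx{A}\preceql\jx{B}
\;\Leftrightarrow\;\jx{A}\preceq\jx{B}$.
\end{theorem}
\begin{proof}
The second equivalence is a case of Theorem~\ref{t:main}. For the first, take
$x\in X$ and put $a:=\jx{A}x$ and $b:=\jx{B}x$. Since $Aa=x-a$, we have
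$\env{\qq_A}(x)=\qq_A(a)+\qq(x-a)=\tfrac12\scal{x}{x-a}$, and likewise for $B$.
Testing each of the two infima at the minimizer of the other gives
\begin{equation}
\scal{a}{(A-B)a}\leq\scal{x}{(\jx{B}-\jx{A})x}\leq\scal{b}{(A-B)b}.
\end{equation}
The left inequality proves ``$\Rightarrow$''. The right one proves
``$\Leftarrow$'', because $\jx{B}$ is surjective.
\end{proof}

\section{Partial orders on the quotients}
\label{s:po}

As in \cite[Sections~8 and~9]{BBW}, write $T_1\sim T_2$ when $T_2-T_1$ is
constant. For $f,g\in\Gx$ and $c\in X$, put $f_c:=f(\cdot-c)-\scal{c}{\cdot}$
and
\begin{equation}
g\preceq f\;:\Leftrightarrow\;\px{f}\preceq\px{g},
\qquad
f\sim g\;:\Leftrightarrow\;
(\exists\,c\in X)(\exists\,\gamma\in\RR)\;\;g=f_c+\gamma.
\end{equation}
The final results of \cite{BBW}, including its Theorem~9.3, now follow in
essentially the same way as they do there.

\begin{theorem}
{\rm\textbf{(partial orders)}}
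The relation $\preceq$ induces partial orders on $\Pm/{\sim}$ and on
$\Gx/{\sim}$.
\end{theorem}
\begin{proof}
By Corollary~\ref{c:trans}, $\preceq$ is reflexive and transitive on both $\Pm$
and $\Gx$. It remains to check that two elements precede each other exactly
when they are related by $\sim$. If $T$ and $-T$ lie in $\Fm$, then adding the
two instances of \eqref{e:fne} gives $2\|Tx-Ty\|^2\leq0$, so $T$ is constant.
Conversely, constant mappings lie in $\Fm$. This settles $\Pm$. Next,
$(\Id+\partial f_c)(p+c)=(\Id+\partial f)(p)$ for all $p\in X$, whence
$\px{f_c}=c+\px{f}$. By Fact~\ref{f:prox}\ref{f:det}, we conclude that
$\px{f}\sim\px{g}\Leftrightarrow f\sim g$, which settles $\Gx$.
\end{proof}

\section{Beyond cones}
\label{s:beyond}

All the results announced from \cite{BBW} have now been proved. It is noted in
\cite[Remark~5.2]{BBW} that Zarantonello's composition rule does not describe
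$\preceq$ on all of $\Pm$. We add that it does whenever the larger mapping is a
projector. This supplement uses a comparison principle of P\'erez-Aros, Salas,
and Vilches.

\begin{fact}
\label{f:PSV}
If $\alpha,\beta\colon X\to\RR$ are convex, Fr\'echet differentiable, and
bounded below, and if $\|\nabla\alpha(x)\|\leq\|\nabla\beta(x)\|$ for all
$x\in X$, then $\alpha-\inf\alpha\leq\beta-\inf\beta$.
\end{fact}
\begin{proof}
See \cite[Theorem~3.1]{PSV}, as restated in \cite[Proposition~2.2]{Vilches}.
\end{proof}

\begin{theorem}
If $P\in\Pm$ and $D\subseteq X$ is nonempty, closed, and convex, then
$P\preceq\px{D}\Leftrightarrow P\,\px{D}=P$.
\end{theorem}
\begin{proof}
``$\Rightarrow$'': The estimate \eqref{e:oneline} holds with $P$ in place of
$\px{C}$.

``$\Leftarrow$'': By Fact~\ref{f:prox}, $P=\nabla\alpha$ and
$\px{D}=\nabla\beta$ for some convex functions $\alpha$ and $\beta$. For
$y\in X$, put $\alpha_y(x):=\alpha(x)-\alpha(y)-\scal{x-y}{\nabla\alpha(y)}$,
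and define $\beta_y$ likewise. Both functions are convex with minimum value
$0$. Since $P$ is nonexpansive,
\begin{equation}
\|\nabla\alpha_y(x)\|=\|P\,\px{D}x-P\,\px{D}y\|
\leq\|\px{D}x-\px{D}y\|=\|\nabla\beta_y(x)\|.
\end{equation}
Fact~\ref{f:PSV} gives $\alpha_y\leq\beta_y$ for every $y$, and so
\begin{equation}
\scal{x-y}{Px-Py}=\alpha_y(x)+\alpha_x(y)
\leq\beta_y(x)+\beta_x(y)=\scal{x-y}{\px{D}x-\px{D}y}.
\end{equation}
Thus $\px{D}-P$ is monotone, and Theorem~\ref{t:main} applies.
\end{proof}

\end{document}
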